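# The Memory Cost of Replay in Adaptive Agent Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive agent design tunes the transition kernel of a finite-state agent whose policy comes from soft $Q$-learning on one fixed log of actions and observations. We ask how many agent states this takes when the log was written by another finite-state agent, whose own states were not recorded. For every $\varepsilon\in(0,1)$ and every large effective horizon $H$, we construct a partially observed environment and a logging agent, each with $2^{O(H)}$ states, in which a two-state controller has normalized discounted value at least $1-\varepsilon$. Yet the learned policy has value at most $\varepsilon$ for every positive kernel with at most $\exp(2^{cH})$ states, at every temperature and with unlimited data. The alphabets, the logger's least action probability $p$, and the constants depend only on $\varepsilon$. A kernel that records its inputs matches this doubly exponential order. We also determine the exponent of $p$. For a fixed discount $\gamma$, accuracy $\gamma^d<\varepsilon<\gamma^{d-1}$, suitable fixed alphabets, and loggers with $\mathrm{poly}(1/p)$ states, the worst-case memory is $p^{-d}$ bits up to a logarithmic factor.

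## 1 Introduction

An agent is often trained on records left by its predecessor. The records show what the predecessor saw and did, but rarely what it remembered. If it took an action only when it remembered that the action would succeed, then that action looks reliable in the data, even to a successor that remembers nothing.

This matters for agents that compress their history into a finite state and treat that state as Markovian [DVZ22, CSBD24]. For such agents, $Q$-learning and its regularized versions converge to the solution of an averaged Bellman equation [CSBD24, SGM25]. The resulting policy is near-optimal under filter stability [KY23], or when the state is an approximate information state [SASM23].

Velicheti, Bose and Başar [VBB26] propose to optimize the compression itself. Their algorithm collects a log once, replays it through each candidate transition kernel, runs soft $Q$-learning, and scores the result in the true environment. Their guarantees concern convergence of the search over kernels. They leave open how good the best kernel is.

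It is well understood that a state which omits the causes of logged actions confounds learning [O+21, AZ25], and that hidden variables with memory can bias fitted evaluation even with infinite data [K+22]. In agent design, however, the designer may choose any state recursion, including one whose errors happen to favor a good policy. Recent lower bounds for evaluation with history-dependent policies [ZJ25, Jaj26, L+26] count samples, and those of [KES26] count the memory needed to represent a good controller. In our examples the data are unlimited and a good controller has at most two states.

We call the agent that wrote the log the *collector*, and we measure discounted value from the moment the designed agent takes over. We prove that

1. with constant exploration and a collector of $2^{O(H)}$ states, the design can need doubly exponentially many states in $H$ (Theorem 3);
2. as the collector's least action probability $p$ tends to zero, a loss below $\gamma^{d-1}$ can need order $p^{-d}$ bits of memory, with a collector of $\mathrm{poly}(1/p)$ states (Theorem 4);
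3. for every stationary log from an $m$-state collector, $O(1+p^{-d}\log m)$ bits give loss at most $\gamma^d+\delta$, for fixed alphabets, $d$ and $\delta$, against all policies that start without knowledge of the past (Theorem 7).

In the environment of the first result, $O(H^2)$ states suffice if the collector is replaced by a memoryless one (Theorem 8). The cost therefore comes from replaying another agent's actions.

Two ideas are borrowed. Letting two small machines occasionally share a piece of a long public string, which a much larger machine fails to store, comes from key agreement in the bounded storage model [CM97]. Our upper bound adapts the entropy argument of [SKLV18] for prediction from a short window.

## 2 A Collector in a Non-Markovian Environment

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations, with $|\mathcal A|\ge2$. Time runs over $\mathbb Z$, and $h_t=(a_i,o_{i+1})_{i<t}$ is the history. The environment draws
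$$o_{t+1}\sim\rho(\cdot\mid h_t,a_t),$$
and the reward is $r(a_t,o_{t+1})\in[0,1]$. The environment is a partially observed Markov decision process (POMDP) if it can be realized by a finite latent state with $x_{t+1}\sim P(\cdot\mid x_t,a_t)$ and $o_{t+1}\sim O(\cdot\mid x_{t+1})$. Logarithms are natural.

The collector has $m$ states and evolves by
$$a_t\sim\pi_b(\cdot\mid u_t),\qquad u_{t+1}\sim g(\cdot\mid u_t,a_t,o_{t+1}).$$
All these laws are conditional on everything that came earlier. In particular, the collector observes nothing that is absent from the log.

**Assumption 1 (Stationarity and exploration).** The process $(u_t,a_t,o_{t+1})$ is stationary and ergodic, and $\pi_b(a\mid u)\ge p>0$ for all $u,a$.

An *instance* consists of an environment, a reward and a collector satisfying Assumption 1. At time $0$ a new agent takes over. With $\gamma\in(0,1)$ and $H=1/(1-\gamma)$, its *value* is
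$$v=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(a_t,o_{t+1})\in[0,1].$$
Our benchmark $v^\circ$ is the supremum of $v$ over policies that use only the pairs $(a_i,o_{i+1})$ with $i\ge0$. These include all finite-state agents started from a fixed distribution.

## 3 Agent Design by Replay

The designer chooses a kernel $f(s'\mid s,a,o)$ on $N$ states. As in [VBB26], we require the following.

**Assumption 2 (Positive kernel).** Every entry of $f$ is positive.

The log is replayed through $s_{t+1}\sim f(\cdot\mid s_t,a_t,o_{t+1})$ with fresh randomness. By positivity, each update can be realized so that it draws a uniform state with some fixed probability. Running from the last such draw gives a stationary ergodic process that covers every state-action pair and satisfies
$$s_t\ \text{ is independent of }\ (a_t,o_{t+1})\ \text{ given }\ h_t.\tag{1}$$

The *surrogate* is the Markov decision process with
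$$\bar r(s,a)=\mathbb E[r(a_t,o_{t+1})\mid s_t=s,a_t=a],\qquad \bar P(s'\mid s,a)=\mathbb P(s_{t+1}=s'\mid s_t=s,a_t=a).$$
At temperature $\tau>0$, the learner returns $\hat\pi(a\mid s)=e^{(Q(s,a)-V(s))/\tau}$, where
$$Q(s,a)=\bar r(s,a)+\gamma\sum_{s'}\bar P(s'\mid s,a)V(s'),\qquad V(s)=\tau\log\sum_a e^{Q(s,a)/\tau}.\tag{2}$$
This is the limit of soft $Q$-learning identified in [VBB26, Theorem 1]. We take it as the definition of the learner's output, so no loss below is due to finite data. We use one standard fact [GSP19]:
$$V(s)=\max_\pi\ \bar{\mathbb E}^{\pi}_s\sum_{t\ge0}\gamma^t\big[\bar r(s_t,a_t)+\tau\,\mathrm{Ent}(\pi(\cdot\mid s_t))\big],\tag{3}$$
where the expectation is in the surrogate, $\mathrm{Ent}$ is Shannon entropy, and $\hat\pi$ attains the maximum.

A *design* consists of $f$, $\tau$, a distribution $\nu$ on the states, and a burn-in length $j\in\{0,1,\dots,\infty\}$. The state is drawn independently from $\nu$ at time $-j$ and updated by $f$ while the collector is still acting. From time $0$ the agent plays $\hat\pi$. The case $j=0$ is a cold start, and $j=\infty$ means the stationary replay. The designer may know the instance completely. Our lower bounds therefore apply to every parametrization of the kernel and every outer optimizer.

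**Remark 1.** This model follows Algorithm 1 of [VBB26], which gathers its data before any candidate kernel is chosen. The smoothness analysis there instead draws behavioral actions from the candidate's own state. The two descriptions agree when $\pi_b$ ignores the state, as it does in that paper's experiments. Our results concern replay, and we let $N$ differ from $m$.

## 4 Overconfidence of Inner Soft $Q$-Learning

A designer can steer the learner by sending unwanted actions to states of low surrogate value. To exclude this for all kernels at once, we build instances in which no state has low surrogate value.

Fix an integer $k\ge2$, a multiple $n$ of $k$, and numbers $\alpha\in(0,\frac12)$, $\Lambda\ge2$ and $r_0\in[0,1]$. Put
$$p=\frac{\alpha}{2n\Lambda}.$$
A *betting instance* has a *pass* action $0$ and $n$ *bets*. Each bet names an answer in $[k]=\{1,\dots,k\}$, and each answer is named by $n/k$ bets. The history determines whether a step is *free* or *graded*, and in the latter case it determines a *key* in $[k]$. On a free step every bet wins. On a graded step only the bets naming the key win. A winning bet pays $1$, a losing bet pays $0$, and a pass pays $r_0$.

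An observation has three parts: a *symbol*, uniform on $[k]$ and independent of everything earlier; a bit saying whether a bet was won; and a *marker* bit, specified in each construction.

At each step the collector is in one of two modes.

- When *idle*, it plays each bet with probability $p$ and otherwise passes.
- When *informed about $z$*, it passes with probability $\frac12$, plays a uniform bet naming $z$ with probability $\frac{1-\alpha}2$, and plays a uniform bet with probability $\frac\alpha2$.

Every action has probability at least $p$ in both modes, and
$$\frac{\mathbb P(a\mid\text{informed})}{\mathbb P(a\mid\text{idle})}\ \ge\ \begin{cases}1/2,&a=0,\\ \Lambda,&a\ne0.\end{cases}\tag{4}$$

**Assumption 3 (Grading rule).** On every graded step, given $h_t$, the collector is informed about the key with some probability $\lambda\ge1/\Lambda$ and is idle otherwise.

**Theorem 1 (Overconfidence at every state).** *Consider a betting instance satisfying Assumption 3. The following hold for every positive kernel, every $\tau>0$ and every state $s$.*

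*(i) $G_-\le(1-\gamma)V(s)\le G_+$, where $G_-=1-2\alpha+\tau\log(n/k)$ and $G_+=1+\tau\log(n+1)$.*

*(ii) If $r_0\le1-2\alpha H$, then $\hat\pi(0\mid s)\le(2k)^H/n$.*

*(iii) Suppose that $r_0=0$, that a pass never raises the marker, and that $n\ge(2k)^{1/(2\alpha)}$. Then the deployed agent, in state $s$ after any history, passes on each of the next $\ell$ steps with probability at most $2\alpha/(1-\gamma^\ell)$.*

*Proof.* (i) On a graded step, the collector bets with conditional probability at least $\lambda/2$. It places a losing bet with conditional probability at most $\lambda\alpha/2+np\le\lambda\alpha$. On a free step no bet loses. Hence, after every history,
$$\mathbb P(\text{losing bet}\mid h_t)\le2\alpha\,\mathbb P(\text{bet}\mid h_t).$$
Multiply by $\mathbb P(s_t=s\mid h_t)$ and take expectations. By (1),
$$\mathbb P(s_t=s,\text{ losing bet})\le2\alpha\,\mathbb P(s_t=s,\text{ bet}).$$
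So some bet $a$ has $\bar r(s,a)\ge1-2\alpha$. The $n/k$ bets naming the same answer have the same probability and outcome given $h_t$, so all of them satisfy this bound. At a state minimizing $V$, equation (2) now gives $\min V\ge G_-+\gamma\min V$. Similarly, $\max V\le G_++\gamma\max V$.

(ii) We have $G_+-G_-\le2\alpha+\tau\log2k$ and $\gamma H=H-1$. Part (i) gives
$$Q(s,0)-V(s)\le r_0-G_++H(G_+-G_-)\le\tau\log\frac{(2k)^H}{n}.$$

(iii) The observation after a pass has the same law after every history. The probability $\psi$ of $\ell$ consecutive passes from $s$ is therefore the same in deployment and in the surrogate.

Put $G=1+\tau\log n$. At a state where $\hat\pi$ bets with probability $q$, the expected reward plus entropy bonus is at most $qG+\tau\log2$. By (3) and (i),
$$G-2\alpha-\tau\log k\ \le\ (1-\gamma)V(s)\ \le\ G\big[1-\psi(1-\gamma^\ell)\big]+\tau\log2.$$
Thus $G\psi(1-\gamma^\ell)\le2\alpha+\tau\log2k\le2\alpha G$. ∎

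**Remark 2.** Theorem 1 does not restrict $N$. Every learner expects to win nearly all its bets, and the expectation is justified only if its state determines the keys. The duplicate bets serve only to make the conclusions hold at every temperature.

## 5 Lower Bounds under a POMDP Environment

It remains to make the keys expensive to remember while keeping the collector small. The collector will store one random block of a long public string. It rarely holds the relevant block, but it bets often when it does. After many bets, the posterior probability that it holds the block is therefore large, as Assumption 3 requires.

### 5.1 Recall of a Random Block

The following is the usual information bound for the index problem (see, e.g., [KNR99]). We write $\mathsf I$ for mutual information.

**Lemma 2 (Index bound).** *Let $X=(X_1,\dots,X_M)$ consist of independent uniform blocks in $[k]^D$. Let $W$ take finitely many values, and let $J$ be a uniform index independent of $(X,W)$. A randomized guesser who knows $(W,J)$ goes through the coordinates of $X_J$ in order, may guess each one, and is then shown it. The coordinates carry fixed nonnegative weights of sum at most one. The expected weight of the correct guesses is at most*
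$$\frac1k+\sqrt{\frac{\mathsf I(X;W)}{2M}}.$$

*Proof.* If $X_J$ is replaced by an independent uniform block, the expected weight is at most $1/k$. The relative entropy of the true law of $(W,J,X_J)$ from this modified law is $\frac1M\sum_i\mathsf I(X_i;W)$. Since the blocks are independent, this is at most $\mathsf I(X;W)/M$. Apply Pinsker's inequality. ∎

### 5.2 Long Horizons

**Theorem 3 (Doubly exponential lower bound).** *For every $\varepsilon\in(0,1)$ there are finite sets $\mathcal A,\mathcal O$ and constants $p,c,C>0$ with the following property. For every sufficiently large $H$, there is an instance whose environment is a POMDP with at most $2^{CH}$ latent states and whose collector has at most $2^{CH}$ states, such that*

*(i) a two-state agent without burn-in has value at least $1-\varepsilon$;*

*(ii) every design with $\log N\le2^{cH}$ has value at most $\varepsilon$;*

*(iii) every design without burn-in has value at most $\varepsilon$, whatever its number of states.*

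*Proof.* Take an integer $k\ge\max\{8,6/\varepsilon\}$ and put
$$\eta=1/k,\qquad\alpha=\eta^3/4,\qquad n=(2k)^{2k^3},\qquad\Lambda=k2^{k^3},\qquad r_0=0.$$
These fix $\mathcal A$, $\mathcal O$ and $p$. For $H\ge2k^2$, let $\ell=\lceil\eta^2H\rceil$, $D=k^3\ell$ and $M=k^\ell$. Then
$$2\le\ell\le2\eta^2H,\qquad\gamma^D\le\eta,\qquad1-\gamma^\ell\ge\eta^2/2,\qquad\Lambda^\ell=M2^D.\tag{5}$$

*The instance.* The environment repeats a cycle of four phases.

1. The *lecture* lasts $MD$ steps. Its symbols form blocks $X_i\in[k]^D$, indexed by $i\in[k]^\ell$.
2. The *standby* is divided into rounds of $D$ steps. It ends as soon as $\ell$ bets have been placed within one round. That last bet raises the marker, and nothing else does.
3. The *announcement* lasts $\ell$ steps, and its symbols form an index $J$. If all $\ell$ actions are passes, the next lecture begins at once.
4. Otherwise an *exam* of $D$ steps follows. Its $t$-th step is graded, with key $X_J(t)$, if at least $\ell$ bets were placed earlier in the exam.

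All other steps are free. At the start of each lecture, the collector draws a uniform index $I$, and it stores $X_I$. If $I=J$, it is informed about $X_I(t)$ on the $t$-th step of the exam. At all other times it is idle.

The collector keeps the phase, step and bet counters, $I$, one block, and whether the announcement agrees with $I$. This takes $2^{O(H)}$ states. The environment can draw $J$ secretly before the lecture and store only $X_J$, its counters and the last observation. This does not change the observable law, so it is a POMDP with $2^{O(H)}$ latent states.

At the start of an exam, $I$ is uniform given the history, since the collector has been idle throughout the cycle. By (4) and (5), the posterior odds of $I=J$ on a graded step are at least $M^{-1}2^{-D}\Lambda^\ell=1$. This verifies Assumption 3. The cycles are independent and identically distributed with finite mean length, which gives Assumption 1.

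Under the collector, a round ends the standby with probability
$$\theta\le2^D(np)^\ell=(\alpha/2)^\ell/M\le\alpha/(2M).$$
The standby thus has mean length at least $D(1/\theta-1)\ge MD/\alpha$. The other phases together last at most $2MD$ steps. Hence time $0$ lies outside a standby with probability at most $2\alpha\le\eta$.

From now on, condition on time $0$ lying in a standby. The preceding lecture $X$ remains uniform, because the collector's standby actions are independent of it. At most one marker occurs in the first $D$ steps, and later steps carry total weight $\gamma^D\le\eta$.

*Part (i).* The agent bets until it sees the marker. It then passes for a geometric number of steps with mean $\eta H$, and resumes betting. This takes two states. The pause is shorter than $\ell$ with probability at most $\ell/(\eta H)\le2\eta$. Otherwise the exam is skipped and every bet in the first $D$ steps wins. The pause costs at most $\eta$ in value. Adding the conditioning and the tail, the value is at least $1-5\eta$.

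*Part (ii).* By Theorem 1(iii) and (5), the designed agent skips the exam with probability at most $\eta$.

If it does not skip the exam, it wins at most $4\ell$ free bets in the first $D$ steps. Indeed, these steps meet at most two standby rounds, which allow $2\ell$ bets, and the announcement and exam allow $\ell$ free bets each. These wins contribute at most $4\ell/H\le8\eta^2\le\eta$.

For the graded bets, let $W$ be the agent's state at the start of the announcement if that happens before time $D$. Otherwise let $W=\bot$ and let $J$ be an independent uniform index. In either case $J$ is independent of $(X,W)$. The guesser of Lemma 2 can simulate the announcement and the exam from $(W,J)$. Giving the $t$-th coordinate weight $(1-\gamma)\gamma^{t-1}$, we find that graded bets contribute at most
$$\eta+\sqrt{\mathsf I(X;W)/(2M)}.\tag{6}$$

Suppose $\log N\le\eta^2M$. Since $\eta^2M\ge1$, we have $\mathsf I(X;W)\le\log(N+1)\le2\eta^2M$, so (6) is at most $2\eta$. The conditioning, the tail, the skipped exam and the free bets contribute at most $\eta$ each. The value is therefore at most $6\eta\le\varepsilon$. Finally, $\eta^2M=k^{\ell-2}\ge2^{cH}$ for a suitable $c>0$ and all large $H$.

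*Part (iii).* Without burn-in, neither the initial state nor anything observed during the standby depends on $X$. So $\mathsf I(X;W)=0$ in (6), for every $N$. ∎

The bound in (ii) is exponential in a power of the sizes of both the POMDP and the collector. By (i), a two-state kernel already admits an excellent policy. The loss thus comes from the averaging in (2), and even a globally optimal outer search cannot remove it within this number of states.

### 5.3 Rare Exploration

We now fix the discount and let $p$ tend to zero. Each bet multiplies the collector's posterior odds of being informed by about $1/p$. This suggests that $d$ bets can offset a lecture of $p^{-d}$ blocks, and the next construction achieves that.

**Theorem 4 (Lower bound in the exploration probability).** *Fix $\gamma\in(0,1)$, an integer $d\ge1$ and $0<\varepsilon<\gamma^{d-1}$. There are finite sets $\mathcal A,\mathcal O$ and constants $c,C>0$ with the following property. For every sufficiently small $p$, there is an instance with a POMDP environment and $m\le Cp^{-3d}$ in which one constant action outperforms every design with $\log N\le cp^{-d}$ by more than $\varepsilon$.*

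*Proof.* Choose an integer $k$ such that $\eta=1/k$ satisfies $12\eta<\gamma^{d-1}-\varepsilon$. Choose an integer $T\ge d$ with $\gamma^T\le\eta$. Put
$$D=kT,\qquad r_0=1-\eta,\qquad\alpha=\eta/(2H),$$
and let $n\ge kT(2k)^H$ be a multiple of $k$. None of these depends on $p$. Let $\Lambda=\alpha/(2np)$, and let $M=k^\ell$ be the largest power of $k$ with
$$M\le\tfrac\eta4\,2^{-D(k^2+1)}\Lambda^d.\tag{7}$$
Then $M=\Theta(p^{-d})$ and $\ell=O(\log(1/p))$. Take $p$ small enough that $\Lambda\ge2$, $\ell+D\le MD$ and $np(\ell+D)\le\eta$.

*The instance.* A cycle consists of a lecture of $MD$ steps, as before, followed by $kM$ *slots* of $D$ steps each. The marker is raised on the last step of the cycle. The *index* of a slot is the string of $\ell$ symbols just before it.

At the start of a cycle, the collector sets $I=\bot$ with probability $1-\eta$. Otherwise it draws $I$ uniformly from $[k]^\ell$ and stores $X_I$. It is informed about $X_I(t)$ on the $t$-th step of each slot with index $I$, and idle elsewhere. It keeps its position in the cycle, $I$, $X_I$, the last $\ell$ symbols and its mode, so $m=O(M^3)$.

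For each $i\in[k]^\ell$, let $L_i$ be the likelihood ratio of the actions so far in the cycle under $I=i$ against $I=\bot$. It is a function of the history, and a product of ratios of the form (4) over steps in slots with index $i$. The $t$-th step of a slot with index $J$ is graded, with key $X_J(t)$, exactly when at least $d-1$ bets were placed earlier in the slot and
$$\lambda:=\frac{\eta L_J/M}{1-\eta+\eta\sum_iL_i/M}\ \ge\ \frac1\Lambda.\tag{8}$$
All other steps are free. By Bayes' rule, $\lambda$ is the posterior probability of $I=J$, so Assumption 3 holds. The environment is a POMDP whose latent state records the current cycle and the last observation. Independent cycles with a uniform time offset give Assumption 1.

*A typical takeover.* Call the position of time $0$ in the cycle *good* if steps $0,\dots,T-1$ lie in one slot whose index is emitted entirely after the lecture. The position fails to be good with probability at most
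$$\frac{MD+\ell+D}{(k+1)MD}+\frac TD\le3\eta.$$
Fix a good position, and condition on $I=\bot$, which has probability $1-\eta$. The collector's actions in this cycle are then independent of each other and of the symbols. Let $J$ be the index of the current slot, and let $t_0$ be the time $\ell$ steps before that slot begins. Each of the following events fails with probability at most $\eta$.

- *The collector places no bet in $[t_0,0)$.* This uses $np(\ell+D)\le\eta$.
- *At time $0$, $\sum_iL_i\le kM$.* Each $L_i$ has mean one, so Markov's inequality applies.
- *At most $k^2$ earlier slots of the cycle have index $J$.* Two windows of $\ell$ symbols at different positions agree with probability $1/M$, even if they overlap. The expected number of such slots is thus at most $k$.
- *The designed agent bets on all of steps $0,\dots,T-1$.* This follows from Theorem 1(ii) and the choice of $n$.

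Suppose all four events hold. Steps $0,\dots,d-2$ are free, since fewer than $d-1$ bets precede them in the slot. On any step $t$ with $d-1\le t<T$, inequality (4) gives
$$L_J\ge2^{-D(k^2+1)}\Lambda^{d-1}.$$
By (7), $x:=\eta L_J/M\ge4/\Lambda$. The ratios $L_i$ with $i\ne J$ have not changed since time $0$. So $\lambda\ge x/(2+x)\ge1/\Lambda$, and the step is graded.

*The value.* Consider an auxiliary run from time $t_0$, with the same symbols and the same randomness for the designed agent. In it, the collector passes until time $0$, steps $0,\dots,d-2$ are free, and steps $d-1,\dots,T-1$ are graded by $X_J$. On the four events above, it coincides with the true run.

Let $W=s_{t_0}$, or a constant if the agent is switched on later. Given only the position and $I=\bot$, the lecture $X$ is uniform and $J$ is independent of $(X,W)$. The guesser of Lemma 2 can simulate the auxiliary run. If $\log N\le\eta^2M$, the graded bets of that run therefore contribute at most $2\eta$.

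The first $d-1$ steps contribute at most $1-\gamma^{d-1}$, and the steps from $T$ on contribute at most $\eta$. The excluded events have total probability at most $8\eta$. The design thus has value at most $1-\gamma^{d-1}+11\eta$. Always passing has value $1-\eta$, and the difference is at least $\gamma^{d-1}-12\eta>\varepsilon$. ∎

## 6 A Matching Guarantee for General Environments

We now show that both lower bounds have the right order. The environment in this section need not be a POMDP.

### 6.1 Confounding along a Recorded Block

Let $Y_t=(a_i,o_{i+1})_{0\le i<t}$ be the part of the log recorded since time $0$. Define
$$b_t(a)=\mathbb P(a_t=a\mid h_t),\qquad\bar b_t(a)=\mathbb P(a_t=a\mid Y_t),\qquad\kappa_t=\mathbb E\,\mathrm{KL}(b_t\,\|\,\bar b_t).$$
Both $b_t$ and $\bar b_t$ are at least $p$. The number $\kappa_t$ measures how much the collector's action reveals about the unrecorded past.

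**Lemma 5 (Total confounding).** *Under Assumption 1, $\sum_{t\ge0}\kappa_t\le\log m$.*

*Proof.* Consider the law of $a_t$ given $h_t$ and $u_0=u$. In Bayes' rule for $u_1,\dots,u_t$, the factors $\rho$ do not involve these states and cancel. This law therefore has the form $\beta_u(\cdot\mid Y_t)$.

Fix $L$ and let $B_u=\prod_{t<L}\beta_u(a_t\mid Y_t)$. The mixture $\frac1m\sum_uB_u$ factors as $\prod_{t<L}q(a_t\mid Y_t)$, where each $q(\cdot\mid Y_t)$ is a weighted average of the $\beta_u(\cdot\mid Y_t)$. Hence
$$-\mathbb E\sum_{t<L}\log\bar b_t(a_t)\le-\mathbb E\sum_{t<L}\log q(a_t\mid Y_t)\le\log m-\mathbb E\log B_{u_0}\le\log m-\mathbb E\sum_{t<L}\log b_t(a_t).$$
The first step is Gibbs' inequality. The last holds because conditioning on $u_0$ cannot increase entropy. Rearranging gives $\sum_{t<L}\kappa_t\le\log m$. ∎

Let a policy $\pi(\cdot\mid Y_t)$ take over at time $j$ for $d$ steps. In its *true run*, observations come from $\rho$. In its *surrogate run*, they come from the log's conditional law of $o_{t+1}$ given $(Y_t,a_t)$.

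**Lemma 6 (True and surrogate runs).** *For every $\pi$, the laws of $Y_{j+d}$ in the two runs are within total variation distance $p^{-d/2}\sum_{t=j}^{j+d-1}\sqrt{\kappa_t}$.*

*Proof.* The two runs are obtained from the law of the log by the densities
$$Z=\prod_{t=j}^{j+d-1}\frac{\pi(a_t\mid Y_t)}{b_t(a_t)},\qquad\bar Z=\prod_{t=j}^{j+d-1}\frac{\pi(a_t\mid Y_t)}{\bar b_t(a_t)}.$$
Define the following function of $Y_t$ and $a$:
$$w_t(a)=\frac{\pi(a\mid Y_t)}{\bar b_t(a)}\prod_{i=j}^{t-1}\frac{\pi(a_i\mid Y_i)}{\bar b_i(a_i)}\le p^{-d}.$$
Replace the factors of $Z$ by those of $\bar Z$ one at a time, from left to right. The factors of $Z$ after time $t$ have conditional mean one, so
$$\mathbb E|Z-\bar Z|\le\sum_t\mathbb E\sum_aw_t(a)\,|b_t(a)-\bar b_t(a)|.$$
We have $\mathbb E\sum_aw_tb_t=\mathbb E\sum_aw_t\bar b_t=1$ and $\sum_a(\sqrt{b_t}-\sqrt{\bar b_t})^2\le\mathrm{KL}(b_t\|\bar b_t)$. By the Cauchy–Schwarz inequality, the $t$-th term is at most
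$$\Big(2\,\mathbb E\sum_aw_t^2\,(b_t+\bar b_t)\Big)^{1/2}\sqrt{\kappa_t}\le2p^{-d/2}\sqrt{\kappa_t}.$$
The total variation distance is at most $\frac12\mathbb E|Z-\bar Z|$. ∎

### 6.2 The Recording Kernel

The kernels below are deterministic, and the following observation makes them satisfy Assumption 2.

**Remark 3 (Making a kernel positive).** Let $f_\zeta$ follow $f$ with probability $1-\zeta$ and otherwise jump to a uniform state. Suppose its stationary replay law of $(s_t,a_t,o_{t+1})$ converges as $\zeta\to0$, and let $\mathcal S_+$ be the set of states with positive limiting probability. Since $\pi_b\ge p$, the surrogate converges on $\mathcal S_+$. By stationarity, the limiting surrogate never leaves $\mathcal S_+$. The solutions of (2) are uniformly bounded, so by contraction they converge on $\mathcal S_+$ to the limiting solution. If deployment under $f$ stays in $\mathcal S_+$, the values converge too. We may then analyze the limit, at an arbitrarily small cost in value.

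**Theorem 7 (Upper bound).** *For every instance, every integer $d\ge1$ and every $\delta>0$, there is a design with finite burn-in whose value is at least $v^\circ-\gamma^d-\delta$ and for which*
$$\log N\le d\left(1+\frac{16\,d\,p^{-d}\log m}{\delta^2}\right)\log(|\mathcal A||\mathcal O|).$$

*Proof.* Put $R=1+\lfloor16\,d\,\delta^{-2}p^{-d}\log m\rfloor$. By Lemma 5, some $j\in\{0,d,\dots,(R-1)d\}$ satisfies $\sum_{t=j}^{j+d-1}\kappa_t\le(\log m)/R$. For this $j$, the bound in Lemma 6 is at most
$$p^{-d/2}\sqrt{d(\log m)/R}\le\delta/4.$$

The states are the words of length less than $j+d$ over $\mathcal A\times\mathcal O$, so $N\le(|\mathcal A||\mathcal O|)^{Rd}$. The kernel appends the new pair, and returns to the empty word when the length would reach $j+d$. The design starts from the empty word with burn-in $j$, and has $\tau=\delta/(4\log|\mathcal A|)$. By stationarity, we may shift time so that it starts at time $0$ and takes over at time $j$.

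Under $f_\zeta$, the word length evolves independently of the log. As $\zeta\to0$, its stationary law becomes uniform, and a jump within the last $j+d$ steps has vanishing probability. In the limit, given length $t$, the state, action and observation are distributed as $(Y_t,a_t,o_{t+1})$. Deployment produces only words of positive probability, because $\pi_b\ge p$. So Remark 3 applies, and the limiting surrogate generates the surrogate run of Lemma 6.

Let $F=(1-\gamma)\sum_{i<d}\gamma^ir(a_{j+i},o_{j+i+1})\in[0,1]$. From a word of length $j$, every policy reaches the empty word after exactly $d$ steps. By (3), $\hat\pi$ therefore maximizes the surrogate mean of $F$ up to $\tau\log|\mathcal A|=\delta/4$.

Over these $d$ steps, each benchmark policy is a policy on words. Apply Lemma 6 to it and to $\hat\pi$. The true mean of $F$ under $\hat\pi$ is then at least that under the benchmark policy minus $3\delta/4$. Later rewards total at most $\gamma^d$, and we allow $\delta/4$ for Remark 3. ∎

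Define the *memory cost* of a class of instances as the least $\log N$ such that each instance has a design with at most $N$ states and value at least $v^\circ-\varepsilon$. The theorems determine it in two regimes.

- **Long horizons.** Fix $\varepsilon<1/3$, take the alphabets and constants of Theorem 3, and consider all instances with $m\le2^{CH}$. Apply Theorem 7 with $d=\lceil H\log(2/\varepsilon)\rceil$ and $\delta=\varepsilon/2$. The memory cost is $2^{\Theta(H)}$.
- **Rare exploration.** Fix $\gamma^d<\varepsilon<\gamma^{d-1}$, take the alphabets and constants of Theorem 4, and consider all instances with $m\le Cp^{-3d}$. Apply Theorem 7 with $\delta=\varepsilon-\gamma^d$. As $p\to0$, the memory cost is $\Omega(p^{-d})$ and $O(p^{-d}\log(1/p))$. Its exponent thus rises by one each time $\varepsilon$ falls below a power of $\gamma$.

## 7 Role of the Collector's Memory

For $m=1$, the bound of Theorem 7 does not depend on $p$, so the growth in Theorem 4 is due to the collector's memory. The contrast is sharper in the environment of Theorem 3.

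**Theorem 8 (Memoryless data).** *In the instance of Theorem 3, replace the collector by one that is always idle. For all large $H$, some design with $O(H^2)$ states and no burn-in has value at least $1-\varepsilon$.*

*Proof.* One state $s^0$ stands for the lecture and the standby. The marker sends every state to a state $s^1$, which stands for the start of the announcement. From there the kernel tracks the step number, whether a bet occurred in the announcement, and the number of exam bets capped at $\ell$. It returns to $s^0$ when the next lecture begins. This takes $O(\ell D)=O(H^2)$ states. Each marker restores the correct state after a jump, so Remark 3 applies.

The kernel ignores symbols and wins. Its states and the actions are thus independent of the keys, both in the log and in deployment, and graded bets win with probability $1/k$ in both. An excursion from $s^1$ to $s^0$ therefore has the same expected rewards in deployment and in the surrogate.

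Choose $\tau$ with $\tau\log(n+1)\le\eta$, so that $0\le V\le2H$. A cycle of the log contains one marker and, on average, at least $npMD$ bets at $s^0$. A bet at $s^0$ therefore leads to $s^1$ with surrogate probability $\phi\le1/(npMD)$, which is at most $1/(2H)$ for large $H$. Every bet $a$ then satisfies
$$Q(s^0,a)-Q(s^0,0)\ge1-2H\phi\ge0,$$
and so $\hat\pi(0\mid s^0)\le1/(n+1)\le\eta$.

Call $(1-\gamma)\mathbb E\sum_t\gamma^t(1-r_t)$ the *shortfall*. In the surrogate from $s^1$, passing through each announcement and betting otherwise has shortfall at most $\ell(1+\phi H)/H\le\eta$. By (3), $\hat\pi$ has shortfall at most $2\eta$ from $s^1$, and hence at most $2\eta$ during its first excursion.

As before, time $0$ lies in a standby with probability at least $1-\eta$. In that case at most one excursion begins in the first $D$ steps. The conditioning, the tail and the passes at $s^0$ cost at most $\eta$ each, and the excursion costs at most $2\eta$. Allowing $\eta$ for Remark 3, the value is at least $1-6\eta\ge1-\varepsilon$. ∎

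## 8 Conclusions

We bounded what optimization over transition kernels can achieve when soft $Q$-learning runs on another agent's log. In the worst case it needs doubly exponentially many states in the horizon to compete with a two-state controller. Recording the recent history attains this order, and it also attains the optimal exponent of the exploration probability.

The lower bounds concern learners that plan in the replayed surrogate, under the discounted criterion. They do not apply to direct policy search or to algorithms that collect new data for each candidate kernel. Our collectors grow with $H$ or $1/p$, their own kernels have zero entries, and the constants are large. It remains open to determine the memory cost for collectors of constant size, and to remove the logarithmic gap between Theorems 4 and 7.

## References

[AZ25] J. B. Andersen and Q. Zhao. A graphical approach to state variable selection in off-policy learning. arXiv:2501.00854, 2025.

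[CM97] C. Cachin and U. Maurer. Unconditional security against memory-bounded adversaries. In *CRYPTO*, 1997.

[CSBD24] S. Chandak, P. Shah, V. S. Borkar, and P. Dodhia. Reinforcement learning in non-Markovian environments. *Systems & Control Letters*, 2024.

[DVZ22] S. Dong, B. Van Roy, and Z. Zhou. Simple agent, complex environment: Efficient reinforcement learning with agent states. *Journal of Machine Learning Research*, 23, 2022.

[GSP19] M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. In *ICML*, 2019.

[Jaj26] P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.

[K+22] C. Kausik, Y. Lu, K. Tan, M. Makar, Y. Wang, and A. Tewari. Offline policy evaluation and optimization under confounding. arXiv:2211.16583, 2022.

[KES26] E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

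[KNR99] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8, 1999.

[KY23] A. D. Kara and S. Yüksel. Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability. *Mathematics of Operations Research*, 48, 2023.

[L+26] Y. Luo, P. Zhou, Z. Qin, J. Wang, Z. Fu, Y. Liu, and C. Chen. Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.

[O+21] P. A. Ortega et al. Shaking the foundations: Delusions in sequence models for interaction and control. arXiv:2110.10819, 2021.

[SASM23] E. Seyedsalehi, N. Akbarzadeh, A. Sinha, and A. Mahajan. Approximate information state based convergence analysis of recurrent Q-learning. arXiv:2306.05991, 2023.

[SGM25] A. Sinha, M. Geist, and A. Mahajan. Convergence of regularized agent-state-based Q-learning in POMDPs. arXiv:2508.21314, 2025.

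[SKLV18] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *STOC*, 2018.

[VBB26] R. K. Velicheti, S. Bose, and T. Başar. Adaptive agent design. arXiv:2609.12486, 2026.

[ZJ25] Y. Zhang and N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. In *ICLR*, 2025.
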